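# ACCURACY OF RANDOM PROJECTION RBF NETS: A PROOF BY ONE SUBSTITUTION AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

A normal random projection placed in front of a Gaussian RBF net with nonnegative weights nearly preserves the output at a fixed input, provided that the reduced dimension is large enough. Theorem 1 of Skubalska-Rafajłowicz (2008) makes this precise in two parts. This paper gives a simpler, self-contained proof of the first part, with $\ln N$ in place of $\ln(2N)$, where $N$ is the number of neurons. One linear substitution in a Gaussian integral replaces the two Chernoff estimates behind the original argument. The second part is shown to be false as printed, and the same proof yields a corrected version whose factor 4 cannot be lowered. Finally, a separate argument removes the dependence on $N$ and recovers the printed second part for sufficiently large $N$.

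**Keywords:** radial basis functions, normal random projection, dimension reduction, density estimation, change of variables.

## 1. Introduction

A Radial Basis Function (RBF) net sees its input only through the distances to its centres. A linear layer that lowers the dimension and nearly preserves these distances should therefore nearly preserve the output. Skubalska-Rafajłowicz (2008, Theorem 1) stated two bounds of this kind for Gaussian nets and normal random projections. We call her result *the original theorem*. Our aim is to prove it with as few tools as possible, quoting no concentration inequality. For a fixed input and nonnegative weights, the outcome is as follows:

1. The first part of the original theorem is proved in full, under a slightly weaker condition on the reduced dimension.
2. The second part cannot be proved as printed, because it is false. We give counterexamples and prove its conclusion under a corrected condition.
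3. As a supplement, both conditions are made independent of the number of neurons.

**1.1. Introductory remarks on earlier proofs.** The original proof is short because it quotes its only difficult step. This is the chi-squared tail bound underlying the Gaussian form of the Johnson–Lindenstrauss lemma (Johnson and Lindenstrauss, 1984; Indyk and Motwani, 1998; Dasgupta and Gupta, 2003). Later work on projected kernel density estimators, such as (Luo *et al.*, 2023), also takes distance preservation as given. The tail bound is itself a limiting case of the theorem (see Remark 1), so this step cannot be avoided, and it is the one to simplify.

The usual proof of the tail bound applies Markov's inequality to an exponential with a free parameter, factorizes the expectation, evaluates a moment generating function and optimizes the parameter. The procedure is then repeated for the other tail. Recent elementary accounts still use this method (Garivier and Pilliat, 2025, Section 2.1).

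None of these steps is needed for our Theorem 1. We cut the space along a sphere, dilate the outer piece and shrink the inner one. The image is exactly the set of unacceptable outcomes, and its probability is bounded by comparing the Jacobian with the change in the density.

**1.2. Related ideas.** Bounding a tail by comparing two densities is a classical device. The closest work known to us is that of Chen (2010). Inequality (7) below is an instance of his likelihood ratio bounds (Theorem 1 there), so we do not claim it, or its consequence Lemma 1, as a new inequality. For gamma distributions, Chen estimates the probabilities remaining on the right-hand side by the Berry–Esseen theorem. Here a substitution takes the place of the general theory, and the two remaining probabilities need no estimate, since they belong to disjoint events. The passage from distances to outputs is that of Skubalska-Rafajłowicz (2008).

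Section 2 fixes the model. Sections 3 and 4 contain the whole of the simplified proof. Section 5 examines the printed second part and the role of the number of neurons.

## 2. RBF neural network model

Fix an input $x\in\mathbb R^d$, centres $C_1,\dots,C_N\in\mathbb R^d$, a width $\sigma>0$ and weights $w_1,\dots,w_N\ge 0$. Let $S$ be a $k\times d$ matrix with independent normal entries of mean $0$ and variance $1/k$. The outputs without and with the projection layer are

$$
Y_{\rm RBF}(x)=\sum_{i=1}^N w_i\exp\Big(-\frac{\|x-C_i\|^2}{2\sigma^2}\Big),\qquad
Y^{\rm proj}_{\rm RBF}(x)=\sum_{i=1}^N w_i\exp\Big(-\frac{\|S(x-C_i)\|^2}{2\sigma^2}\Big).
$$

This is the setting of the original theorem, whose statement leaves two conventions implicit. The variance $1/k$ corresponds to Eqn. (6) and Section 3.1 of that paper. The weights are nonnegative in its density estimator, and its proof uses this. Signed weights must be excluded, since two neurons may cancel exactly before the projection and almost surely fail to cancel after it.

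Put

$$
a_i=\frac{\|x-C_i\|^2}{2\sigma^2},\qquad A_{\max}=\max_{1\le i\le N}a_i .
$$

We assume $A_{\max}>0$, as otherwise the two outputs coincide. Write $x-C_i=\|x-C_i\|\,v_i$ with a unit vector $v_i$, chosen arbitrarily if $x=C_i$, and let $Q_i=\|Sv_i\|^2$. Then

$$
Y_{\rm RBF}(x)=\sum_{i=1}^N w_ie^{-a_i},\qquad
Y^{\rm proj}_{\rm RBF}(x)=\sum_{i=1}^N w_ie^{-a_iQ_i}. \tag{1}
$$

## 3. Normal random projections

Let $v\in\mathbb R^d$ be a unit vector and $Q=\|Sv\|^2$. Each coordinate of $g=\sqrt k\,Sv$ is a linear combination of the entries in one row of $S$, so these coordinates are independent standard normal variables. Thus $Q=\|g\|^2/k$, and $g$ has the density

$$
\varphi(z)=(2\pi)^{-k/2}e^{-\|z\|^2/2},\qquad z\in\mathbb R^k. \tag{2}
$$

For $s>-1$, define $h(s)=s-\ln(1+s)$. We have

$$
h(\varepsilon)=\int_0^\varepsilon\frac{t\,dt}{1+t}\qquad(\varepsilon>0), \tag{3}
$$

$$
h(-\varepsilon)=\int_0^\varepsilon\frac{t\,dt}{1-t}\ge h(\varepsilon)\qquad(0<\varepsilon<1). \tag{4}
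$$

**Lemma 1.** *For every $\varepsilon>0$,*

$$
\Pr\{|Q-1|>\varepsilon\}\le e^{-kh(\varepsilon)/2}. \tag{5}
$$

*Proof.* Consider the two sides of a sphere,

$$
D_{\varepsilon}=\{z:\|z\|^2>k\},\qquad D_{-\varepsilon}=\{z:\|z\|^2<k\}. \tag{6}
$$

The event in (5) says that $g\in\sqrt{1+s}\,D_s$ for $s=\varepsilon$ or for $s=-\varepsilon$, where the second case is omitted if $\varepsilon\ge1$. For either sign, $s\|z\|^2\ge sk$ on $D_s$. The substitution $y=\sqrt{1+s}\,z$ therefore gives

$$
\int_{\sqrt{1+s}\,D_s}\varphi(y)\,dy
=(1+s)^{k/2}\int_{D_s}e^{-s\|z\|^2/2}\varphi(z)\,dz
\le e^{-kh(s)/2}\,\Pr\{g\in D_s\}. \tag{7}
$$

Since $h(s)\ge h(\varepsilon)$ and the sets (6) are disjoint, summing over $s$ yields (5). ∎

## 4. Accuracy of RBF nets with reduced input dimension

We can now state the main result.

**Theorem 1.** *Consider the net of Section 2, with nonnegative weights and a fixed $x\in\mathbb R^d$, and let $0<\delta<1$.*

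1. *Let $0<\varepsilon<3/2$ and $\varepsilon A_{\max}<1$. If*

$$
k\ge\frac{\ln(N/\delta)}{\varepsilon^2/4-\varepsilon^3/6}, \tag{8}
$$

*then, with probability at least $1-\delta$,*

$$
(1-\varepsilon A_{\max})\,Y_{\rm RBF}(x)\le Y^{\rm proj}_{\rm RBF}(x)\le\Big(1+\frac{\varepsilon A_{\max}}{1-\varepsilon A_{\max}}\Big)Y_{\rm RBF}(x). \tag{9}
$$

2. *Let $0<\alpha<1$ and $B=A_{\max}(1+\alpha)/\alpha$. If*

$$
k\ge4(B^2+B)\ln(N/\delta), \tag{10}
$$

*then, with probability at least $1-\delta$,*

$$
(1-\alpha)\,Y_{\rm RBF}(x)\le Y^{\rm proj}_{\rm RBF}(x)\le(1+\alpha)\,Y_{\rm RBF}(x). \tag{11}
$$

*Proof.* Let $\varepsilon>0$ satisfy $\varepsilon A_{\max}<1$. By Lemma 1, outside an event of probability at most $Ne^{-kh(\varepsilon)/2}$ we have $|Q_i-1|\le\varepsilon$ for all $i$. Each exponent in (1) then changes by at most $\varepsilon A_{\max}$, so

$$
e^{-\varepsilon A_{\max}}Y_{\rm RBF}(x)\le Y^{\rm proj}_{\rm RBF}(x)\le e^{\varepsilon A_{\max}}Y_{\rm RBF}(x). \tag{12}
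$$

The inequality $e^{-\varepsilon A_{\max}}\ge1-\varepsilon A_{\max}$ and its reciprocal turn (12) into (9). It remains to check that $kh(\varepsilon)/2\ge\ln(N/\delta)$.

For Part 1, use $1/(1+t)\ge1-t$ in (3). This gives $h(\varepsilon)/2\ge\varepsilon^2/4-\varepsilon^3/6$, so (8) suffices.

For Part 2, take $\varepsilon=1/B$. Then $1-\varepsilon A_{\max}=1/(1+\alpha)\ge1-\alpha$, so (9) implies (11). Using $1/(1+t)\ge1/(1+\varepsilon)$ in (3) gives $h(\varepsilon)/2\ge1/(4(B^2+B))$, so (10) suffices. ∎

The first part of the original theorem has $\ln(2N/\delta)$ in (8), and hence follows from Part 1. The restriction $\varepsilon<3/2$ only says that the denominator in (8) is positive. The original paper states its tail bound for $0<\varepsilon<1$.

**Remark 1.** For $N=1$ and $w_1>0$, the event (9) is

$$
|Q_1-1|\le-\frac{\ln(1-\varepsilon A_{\max})}{A_{\max}},
$$

and the right-hand side decreases to $\varepsilon$ as $A_{\max}\to0$. The first part of the original theorem thus implies $\Pr\{|Q-1|>\varepsilon\}\le2e^{-k(\varepsilon^2/4-\varepsilon^3/6)}$. Any proof of it also proves this tail bound. In the proof above, that work is done by the single line (7).

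## 5. Studies on the second part of the original theorem

In our notation, the printed second part asserts (11), with probability at least $1-\delta$, under the condition

$$
k\ge B^2\ln(2N/\delta). \tag{13}
$$

Nothing in this section is needed for the proof of Theorem 1.

**5.1. Counterexamples with one neuron.** Take $N=1$, $w_1=1$, $k=2$, $\alpha=1/2$ and $A_{\max}=1/(3m)$, where $m>0$. Then $B=1/m$. The variable $Q_1$ is half of a chi-squared variable with two degrees of freedom, so $\Pr\{Q_1>q\}=e^{-q}$ for $q\ge0$. The ratio of the two outputs is $e^{A_{\max}(1-Q_1)}$. Hence the lower bound in (11) fails with probability

$$
\Pr\{Q_1>1+3m\ln2\}=e^{-1}8^{-m}. \tag{14}
$$

For $m=2$ and $\delta=0.001$, condition (13) holds, because $\tfrac14\ln2000<2$. Yet (14) equals $1/(64e)>0.005$. The printed assertion is therefore false.

Compared with (13), condition (10) has an additional linear term and the factor 4. The next result accounts for both.

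**Proposition 1.** *Neither of the following conditions guarantees, in general, that (11) holds with probability at least $1-\delta$:*

(a) *$k\ge cB^2\ln(2N/\delta)$, for any fixed $c>0$;*

(b) *$k\ge c(B^2+B)\ln(2N/\delta)$, for any fixed $0<c<4$.*

*Proof.* (a) In the example above, put $\delta=2e^{-2m^2/c}$. The condition holds with equality, while (14) exceeds $\delta$ for large $m$.

(b) Take $N=1$, $w_1=1$ and $A_{\max}=1$. Fix $\delta$, and put $L=\ln(2/\delta)$ and $k=\lceil c(B^2+B)L\rceil$. The event (11) is

$$
-\ln(1+\alpha)\le Q_1-1\le-\ln(1-\alpha).
$$

Let $\alpha\to0$. Then $k\alpha^2\to cL$, and by the central limit theorem $\sqrt{k/2}\,(Q_1-1)$ converges in distribution to a standard normal variable $Z$. The probability of failure thus tends to $\Pr\{|Z|>\sqrt{cL/2}\}$. As $L\to\infty$, this limit is $e^{-(c/4+o(1))L}$. Since $c<4$, it exceeds $\delta=2e^{-L}$ if $L$ was fixed large enough. ∎

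These examples do not depend on $d$, so they also occur with $k<d$.

**5.2. Nets with many neurons.** The printed assertion does hold for sufficiently large $N$, because the term $\ln N$ is not really needed. To show this, we handle a sum of dependent terms by convexity, in the manner of Hoeffding (1963, Section 5). Reduced dimensions independent of the number of centres were obtained earlier for kernel sums at a fixed input by Backurs *et al.* (2024), with different error guarantees.

**Theorem 2.** *Under the assumptions of Theorem 1, both parts remain true with $\ln(2/\delta)$ in place of $\ln(N/\delta)$. In particular, if $N\ge(2/\delta)^{3+4/B}$, then (13) implies that (11) holds with probability at least $1-\delta$.*

*Proof.* We may assume that some weight is positive. Let $\varepsilon$ be as given in Part 1, or $\varepsilon=1/B$ in Part 2. By (1),

$$
R:=\frac{Y^{\rm proj}_{\rm RBF}(x)}{Y_{\rm RBF}(x)}=\sum_{i=1}^Np_i\,e^{a_i(1-Q_i)},\qquad p_i=\frac{w_ie^{-a_i}}{Y_{\rm RBF}(x)},
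$$

where the $p_i$ are nonnegative and sum to one. The event (12) is $|\ln R|\le\varepsilon A_{\max}$. In view of the proof of Theorem 1, it is enough to show that

$$
\Pr\{|\ln R|>\varepsilon A_{\max}\}\le2e^{-kh(\varepsilon)/2}. \tag{15}
$$

Put $u=\varepsilon/(1+\varepsilon)$ and $\tau=ku/(2A_{\max})$. Since $\varepsilon A_{\max}<1$, we have $\tau>k\varepsilon^2/(2(1+\varepsilon))$. In Part 2 the last quantity is at least $2\ln2$. In Part 1 it is at least

$$
\frac{2\ln2}{(1+\varepsilon)(1-2\varepsilon/3)}\ge\frac{48}{25}\ln2 .
$$

In both cases $\tau>1$, so the function $\psi(r)=r^\tau+r^{-\tau}=2\cosh(\tau\ln r)$ is convex on $(0,\infty)$.

The substitution in (7), applied to all of $\mathbb R^k$, gives $E\,e^{ks(1-Q)/2}=e^{kh(s)/2}$ for $s>-1$. Each $Q_i$ is distributed as $Q$, and $0\le\tau a_i\le ku/2$. By convexity and (4),

$$
\begin{aligned}
E\,\psi(R)&\le\sum_{i=1}^Np_i\,E\big[2\cosh(\tau a_i(1-Q_i))\big]
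\le E\big[2\cosh(ku(1-Q)/2)\big]\\
&=e^{kh(u)/2}+e^{kh(-u)/2}\le2e^{kh(-u)/2}.
\end{aligned}
$$

On the event in (15), $\psi(R)>e^{\tau\varepsilon A_{\max}}=e^{ku\varepsilon/2}$. Markov's inequality and the identity $u\varepsilon-h(-u)=h(\varepsilon)$ now give (15).

Finally, if $N\ge(2/\delta)^{3+4/B}$, then $B^2\ln(2N/\delta)\ge4(B^2+B)\ln(2/\delta)$, which proves the last assertion. ∎

## 6. Conclusions

For a Gaussian RBF net with nonnegative weights and a fixed input, the first part of the original theorem follows from one linear substitution, the union bound and elementary inequalities. The second part is false as printed. It becomes true under condition (10), by the same proof, and the factor 4 in that condition cannot be reduced. A separate convexity argument shows that, for a given $A_{\max}$, the reduced dimension need not grow with the number of neurons.

The substitution relies on the form of the normal density. Like the original theorem, our results concern normal projections only.
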